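# Which Rewards Make Multi-Agent Policy Gradient Converge under All Transitions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov potential games (MPGs) come with two guarantees: a deterministic Nash policy exists, and independent policy gradient finds approximate Nash policies at a polynomial rate. Being an MPG depends on the transitions, however, and in reinforcement learning these are unknown. Which rewards deliver the guarantees whatever the transitions are?

We fix who acts at each state and which rewards can be paid there. Under mild assumptions, we prove that a deterministic Nash policy exists for all transitions in exactly three cases, which we call *collinear*, *resident* and *hub* games. In every other case, an arbitrarily weak dependence of the transitions on the actions can keep policy gradient away from equilibrium for all step sizes. In the three families we prove polynomial convergence of policy gradient, leaving open only the case of two exactly opposed teams. Apart from that case, the two guarantees are therefore equivalent, and they extend to games that are not even weighted MPGs.

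## 1 Introduction

The designer of a multi-agent learning system usually chooses the rewards and decides which agent is responsible for which states. The transitions belong to the environment. A guarantee that can be checked before learning starts should therefore depend only on the first two.

Leonardos, Overman, Panageas and Piliouras [12] proved that MPGs have deterministic Nash policies, and that independent policy gradient reaches an $\epsilon$-Nash policy in them within $O(1/\epsilon^2)$ iterations. They also showed how sensitive the MPG property is to the transitions. Their Example 1 has two agents, each of whom is paid only at its own favorite state. Every state game is trivially a potential game, yet there is no deterministic Nash policy. Common rewards are immune to this problem, and one might expect little else to be. This leads to our question:

> *Which rewards guarantee deterministic Nash policies, and convergence of independent policy gradient, for every transition kernel?*

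**Model and Informal Statement of Results.** A *specification* lists, for each state, the agents who act there and a convex set of admissible reward vectors. Action sets and transitions are unrestricted. The specification is *safe* if all of its games have a deterministic Nash policy. We assume that decisions are taken in at least four states, together with two nondegeneracy conditions given in Section 2.

**Theorem 1.1 (Safe Rewards, Informal).** *For every discount factor, a specification is safe if and only if it has one of the following forms.*

- *Collinear: all rewards are multiples, of either sign, of one function.*
- *Resident: each agent acts at one state and is paid only there, and all payments have the same sign.*
- *Hub: every agent who acts outside a distinguished state is paid only at that state.*

*In each case, agents who act at a common state must have positively proportional rewards, and additive constants are ignored. Every other specification contains a game in which policy gradient stays bounded away from equilibrium, for all step sizes and almost all initial policies.*

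**Theorem 1.2 (Convergence, Informal).** *Consider a game in one of the three families that does not contain two exactly opposed teams. With constant step sizes that depend neither on the transitions nor on $\epsilon$, independent policy gradient reaches an $\epsilon$-Nash policy in $O(1/\epsilon^2)$ iterations in collinear and resident games, and in $O(1/\epsilon^4)$ iterations in hub games. The hidden factors are polynomial in the parameters of the game.*

The boundary does not separate cooperation from competition. Agents who rank all states in the same strict order are unsafe unless their rewards are affinely related. In contrast, the conflicting preferences of Example 1 in [12] are safe for any number of agents, provided that each agent acts only at its favorite state.

**Technical Overview.** For necessity, we perturb one or two rows of an action-independent kernel. This gives a $2\times2$ game that can be solved exactly. Unless a certain product of four linear forms is nonnegative, the game behaves like matching pennies, and a convex energy keeps policy gradient away from its equilibrium. Nonnegativity forces linear dependencies between the rewards of each pair of agents. With four decision states, these dependencies can fit together in only three ways.

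For convergence, we construct Lyapunov functions. In resident games we use a log-determinant. In collinear games we combine the value with the value that one side can guarantee. A hub game consists of a collinear game and a team that tracks it.

**Other Works.** Convergence rates for exact MPGs were obtained in [12, 15] and sharpened in [5]. The extension to $\alpha$-potential games [8] has an error term that grows with $\alpha$. For ordinal MPGs, [12] gives no rate, and Barakat [2] proves asymptotic convergence of normalized dynamics in smooth ordinal potential games. Policy gradient methods for zero-sum and adversarial team Markov games are analyzed in [4, 11]. All of these works give sufficient conditions. We know of no earlier characterization of the rewards that suffice for all transitions. Characterizations of this kind are known for congestion and cost-sharing games [7, 9].

Several ingredients have precedents:

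- Deterministic equilibria in collinear games follow from Shapley's argument [13].
- The potential for resident games is a discounted version, with action-dependent rewards, of the spanning-tree potentials for buck-passing and PageRank games [3, 17]. For this family, the new results are the rate for policy gradient and the converse.
- Turn-based games without deterministic stationary equilibria appear in [16], and a related sign test for ordinal potentials appears in [6].
- Our energy argument follows an idea of [1].
- Lemma 4.3 combines the monotonicity behind strategy iteration [10] with a type of Lyapunov function used in minimax optimization [14].

## 2 Preliminaries

**Markov Games.** There are $n$ agents and a finite set $\mathcal S$ of $S$ states. We fix a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$ with full support, and put $H=1/(1-\gamma)$. At state $s$, the agents in a set $N_s$ are *active* and choose actions from finite sets. Their joint action $a$ gives every agent $i$ the reward $R_i(s,a)$, and the next state is drawn from $P(\cdot\mid s,a)$. The *decision states* are $K=\{s:N_s\neq\emptyset\}$. We write $e_s$ for the indicator of state $s$ and $\mathbf 1$ for the all-ones vector.

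**Policies and Value Functions.** A policy $\pi$ consists of a mixed action $\pi_{i,s}$ for each state $s$ and each $i\in N_s$. Let $P_\pi$ be its transition matrix, and put
$$L_\pi=I-\gamma P_\pi,\qquad G_\pi=L_\pi^{-1},\qquad \nu=\rho^\top G_\pi .$$
The matrix $G_\pi$ is entrywise at least $I$ and has row sums $H$. Hence $\rho_s\le\nu_s\le H$.

For a reward function $f$, let $f_\pi$ be the vector of expected one-step rewards. The value vector is $V^f(\pi)=G_\pi f_\pi$, and the Bellman operator is $B^f_\pi v=f_\pi+\gamma P_\pi v$. For every vector $v$,
$$V^f(\pi)-v=G_\pi\,(B^f_\pi v-v).\tag{1}$$
Write $V^f_\rho=\rho^\top V^f$. For $i\in N_s$, let $q^f_{i,s}(a_i)$ be the expectation of $f(s,a)+\gamma P(\cdot\mid s,a)\cdot V^f(\pi)$ over the actions of the other agents. Differentiating $L_\pi V^f=f_\pi$ gives
$$\nabla_{\pi_{i,s}}V^f_\rho=\nu_s\,q^f_{i,s}.\tag{2}$$
When $f=R_i$, we write $V^i$ and $q_{i,s}$.

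**Nash Policies.** Let $\operatorname{gap}(\pi)$ be the largest gain that one agent can obtain, from any initial state, by changing its own policy. The policy is *$\epsilon$-Nash* if $\operatorname{gap}(\pi)\le\epsilon$, and *Nash* if the gap is zero. Put $\Delta_{i,s}=\max_{a_i}q_{i,s}(a_i)-V^i_s(\pi)$. By (1),
$$\operatorname{gap}(\pi)\le H\max_{i,s}\Delta_{i,s}.\tag{3}$$

Following [12], a game is a *weighted MPG* if there are functions $\Phi_s(\pi)$ whose change under any deviation of agent $i$ equals a fixed positive weight, depending on $i$, times the change in $V^i_s$. It is an *ordinal MPG* if the two changes merely have the same sign.

**Independent Policy Gradient.** With step sizes $\eta_i>0$, all agents simultaneously update
$$\pi^+_{i,s}=\operatorname{Proj}\big(\pi_{i,s}+\eta_i\nabla_{\pi_{i,s}}V^i_\rho(\pi)\big),\tag{PGA}$$
where $\operatorname{Proj}$ is the Euclidean projection onto the simplex. The iterates are denoted $\pi^0,\pi^1,\dots$. Adding a constant to $R_i$ changes neither the iterates nor the gaps. We write $\simeq$ for equality of rewards up to a constant, and drop such constants in calculations.

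**Definition 1 (Specification).** A *specification* consists of the sets $N_s$ and nonempty convex sets $\mathcal R_s\subseteq\mathbb R^n$, each open in its affine hull. Its *games* are all games with these active sets such that $(R_1(s,a),\dots,R_n(s,a))\in\mathcal R_s$ for all $s$ and $a$. It is *safe* if each of its games has a deterministic Nash policy.

Taking each $\mathcal R_s$ to be a point gives fixed *state rewards*. Taking each to be the diagonal gives team games.

Say that agent $i$ is *focused on $t$* if the $i$th coordinate takes a single value $b_i$ on $\bigcup_{s\ne t}\mathcal R_s$. We assume the following of every specification.

- **A1.** There are at least four decision states.
- **A2.** Every agent is active somewhere, and no agent's coordinate is constant on $\bigcup_s\mathcal R_s$.
- **A3.** If an agent is focused on $t$ and is active at a state other than $t$, then its coordinate is constant on $\mathcal R_t$.

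Assumption A3 holds automatically for state rewards. It also holds whenever each agent's reward can vary at every state where that agent acts.

## 3 Structural Properties of Safe Rewards

**Definition 2 (Three Families).**

- A game is **collinear** if $R_i\simeq w_i\phi$ for a function $\phi$ and weights $w_i\ne0$, and agents active at a common state have weights of the same sign.
- A game is **resident** if every agent is active at exactly one state, and there are a sign $\sigma\in\{\pm1\}$, a positive function $\phi$ and weights $w_i>0$ such that
$$R_i(u,a)\simeq\sigma w_i\,\phi(u,a)\,e_s(u)\qquad\text{for }i\in N_s.$$
- A game is a **hub game** if there is a state $t$ with two properties. First, for each $s\ne t$, the agents in $N_s$ have rewards $R_i\simeq w_ie_t$ with nonzero weights of the same sign. Second, the agents in $N_t$ have rewards $R_i\simeq w_i'\phi$ with $w'_i>0$ and $\phi$ arbitrary.

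Call a game a *trap* if it has no deterministic Nash policy and, for all step sizes and almost every initial policy, (PGA) satisfies $\inf_k\operatorname{gap}(\pi^k)>0$.

**Theorem 3.1 (Formal Theorem 1.1).** *A specification is safe if and only if its games are all collinear, all resident, or all hub games. An unsafe specification contains a trap.*

### Existence of Deterministic Nash Policies

We treat collinear and hub games together through a *reference game*. It has a single reward $\psi$ and a sign $\sigma_s$ at each state.

For a collinear game, keep the transitions and take $\psi=\phi$. For a hub game, make $t$ absorbing with no active agents and take $\psi=(1-\gamma)e_t$. In both cases, $\sigma_s$ is the common sign of the weights $w_i$ of the agents active at $s$. If there are none, $\sigma_s=+1$.

In the hub case, the reference value $h$ is the unique solution of $h_t=1$ and $h_s=\gamma(P_\pi h)_s$ for $s\neq t$. The vector $G_\pi e_t/G_\pi(t,t)$ solves the same equations. Thus $V^i=w_iG_\pi(t,t)\,h$ for every agent active outside $t$. In both cases, whenever $i$ is active at $s$ in the reference game,
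$$q_{i,s}=\sigma_s\lambda_i\,q^\psi_{i,s},\qquad |w_i|\le\lambda_i\le H|w_i|.\tag{4}$$
Here $q^\psi$ is computed in the reference game, and $\lambda_i$ may depend on $\pi$.

For a resident game, note that $\det L_\pi>0$ and define
$$\Psi(\pi)=\sigma\Big(\sum_{s\in K}\log\phi_\pi(s)-\log\det L_\pi\Big).$$
Let $i\in N_s$. Cramer's rule gives
$$V^i_u=\sigma w_i\,\phi_\pi(s)\,\frac{\operatorname{adj}(L_\pi)_{us}}{\det L_\pi}.$$
The cofactor in the numerator omits row $s$, which is the only row that agent $i$ affects. Hence
$$V^i_u(\pi)=\sigma\,c_{i,u}(\pi_{-i})\,e^{\sigma\Psi(\pi)}\qquad\text{with }c_{i,u}\ge0.\tag{5}$$

**Proposition 3.2.** *Collinear, resident and hub games have deterministic Nash policies.*

*Proof.* In the reference game, consider the operator that maximizes $\psi(s,a)+\gamma P(\cdot\mid s,a)\cdot v$ over joint actions at positive states and minimizes it at negative states. This operator is a contraction. A deterministic policy attaining the extrema at its fixed point has that fixed point as its value. By (4), it has $\Delta_{i,s}=0$ at all decision states of the reference game. By (3), this settles the collinear case.

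In a hub game, these equalities hold whatever is played at $t$. Freeze the other states and choose an optimal deterministic joint action at $t$ in the resulting MDP with reward $\phi$. Then $\Delta_{i,t}=0$ as well.

In a resident game, maximize $\Psi$ over deterministic policies. Each agent has a deterministic best response that is optimal from all states. Switching to it cannot increase $\Psi$, so by (5) it cannot increase that agent's value. ∎

**Example 1 (Competing for a Visitor).** Let $n=S\ge4$, and let agent $i$ act at state $i$ and have reward $e_i$. The rewards always sum to one, and no two agents have aligned interests. Nevertheless, the game is resident. If all transition probabilities are positive, then $c_{i,u}>0$ in (5), so it is an ordinal MPG. Remark 2 shows that it need not be a weighted MPG. By Theorem 3.1, reversing the sign of a single agent's reward makes the specification unsafe.

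### Necessary Conditions

A *selection* is an element $r$ of $\Omega=\prod_s\mathcal R_s$. We write $r(s)\in\mathbb R^n$ for its value at $s$, and $r_i\in\mathbb R^{\mathcal S}$ for the state rewards of agent $i$. Throughout, $z$ and $z'$ denote vectors in $\mathbb R^{\mathcal S}$ whose entries sum to zero.

**Lemma 3.3 (Two Obstructions).** *A specification contains a trap if some selection $r$ satisfies either of the following conditions.*

**T1.** *There are $i,j\in N_s$, a vector $z$, and a vector $\zeta$ parallel to the affine hull of $\mathcal R_s$, such that*
$$(\zeta_i+z\cdot r_i)(\zeta_j+z\cdot r_j)<0.$$

**T2.** *There are $s\ne t$, $i\in N_s$, $j\in N_t$ and vectors $z,z'$ with $z\cdot r_i=z'\cdot r_j=0$, such that*
$$z_t\,(z\cdot r_j)\;z'_s\,(z'\cdot r_i)<0.$$

*The trap can have two actions per active agent, and a kernel arbitrarily close to any prescribed positive action-independent kernel.*

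The proof is in Appendix A. We now determine the specifications in which neither obstruction occurs.

We work in the quotient $W=\mathbb R^{\mathcal S}/\mathbb R\mathbf 1$, and write $f\parallel f'$ if two nonzero elements of $W$ are proportional. Since $S\ge4$, any three distinct vectors $e_s$ are independent in $W$. Let $E_{st}$ be the plane spanned by $e_s$ and $e_t$. Call a selection *regular* if every $r_i$ is nonzero in $W$. By A2, regular selections are dense in $\Omega$.

**Lemma 3.4 (Three Patterns).** *Let $r$ be a regular selection that satisfies neither T1 nor T2. Then agents active at a common state have positively proportional rewards in $W$, and one of the following holds.*

- *(I) The points $r(s)$, $s\in\mathcal S$, lie on a line.*
- *(II) For all $s$ and all $i\in N_s$, the vector $r_i$ is constant outside $s$.*
- *(III$_t$) For some state $t$ and every agent $i$ active outside $t$, the vector $r_i$ is constant outside $t$.*

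*If (II) holds, and $r_i=c_ie_s$ in $W$ for $i\in N_s$, then all the $c_i$ have the same sign.*

*Proof.* Let $i,j\in N_s$. If $r_i$ and $r_j$ are not positively proportional in $W$, some $z$ satisfies $z\cdot r_i>0>z\cdot r_j$. This is T1 with $\zeta=0$, so the first assertion holds. For each $s\in K$, let $r^s\in W$ be the reward of one agent in $N_s$.

*Pairs of states.* We claim that any two distinct $s,t\in K$ satisfy one of the following:

- (a) $r^s\parallel r^t$;
- (b) $r^s\parallel e_t$ or $r^t\parallel e_s$;
- (c) $r^s$ and $r^t$ span $E_{st}$.

Suppose that (a) and (b) fail. The vectors $z$ with $z\cdot r^s=0$ form the dual space of $W/\mathbb Rr^s$. On this space, $z_t$ and $z\cdot r^t$ are nonzero linear forms. Their product $F(z)$ is therefore not identically zero. The same is true of $F'(z')=z'_s\,(z'\cdot r^s)$ on the space where $z'\cdot r^t=0$.

Since T2 fails, $F(z)F'(z')\ge0$ always. So $F$ and $F'$ are both nonnegative or both nonpositive. A product of two independent linear forms takes both signs, so the two factors of each product are proportional. That is,
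$$r^t-\mu e_t\in\mathbb Rr^s,\qquad r^s-\mu'e_s\in\mathbb Rr^t,\qquad \mu\mu'>0,\tag{6}$$
where $F=\mu z_t^2$ and $F'=\mu'(z'_s)^2$. Thus $e_s$ and $e_t$ lie in the span of $r^s$ and $r^t$, which proves (c).

Under (II), neither (a) nor (b) can hold. In that case $\mu'$ and $\mu$ are the coefficients of $e_s$ in $r^s$ and of $e_t$ in $r^t$. So (6) also proves the last assertion of the lemma.

*Combining the pairs.* For $t\in K$, put $U_t=\{u\in K\setminus\{t\}:r^u\parallel e_t\}$.

Suppose first that some $U_t$ is nonempty, and choose $t$ so that $|U_t|$ is largest. If $U_t=K\setminus\{t\}$, then (III$_t$) holds. Otherwise, take any $u\in U_t$ and any $v\in K\setminus(U_t\cup\{t\})$. For this pair, (a) fails because $v\notin U_t$, and (c) fails because $e_t\notin E_{uv}$. Also $r^u\nparallel e_v$. Therefore $r^v\parallel e_u$.

Since $u$ was arbitrary, $U_t=\{u\}$. Since $v$ was arbitrary, $U_u\supseteq K\setminus\{t,u\}$. By A1 this gives $|U_u|\ge2>|U_t|$, a contradiction.

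Suppose next that every $U_t$ is empty, so that (b) never occurs. If all the $r^s$ are parallel, then (I) holds. Otherwise, no two of them are parallel. Indeed, if $r^s\parallel r^u$ with $s\ne u$, choose $r^t$ not parallel to them. Then (c) gives $E_{st}=E_{ut}$, which is false. Hence every pair satisfies (c), and $r^s\in E_{st}\cap E_{su}=\mathbb Re_s$ for distinct $s,t,u\in K$. This is (II). ∎

*Proof of Theorem 3.1.* By Proposition 3.2 and Lemma 3.3, it suffices to show that if no selection satisfies T1 or T2, then all games belong to one of the three families.

The points $r(s)$ can be chosen independently of each other. Consequently, if $r_i$ is constant outside $t$ for every selection, then $i$ is focused on $t$. We need two further observations.

*Observation 1.* Let $J$ be a set of agents, and project all reward vectors to $\mathbb R^J$. Suppose that the projected points of every selection lie on a line. Then either all the projected sets $\mathcal R_s$ lie on one line, or all agents in $J$ are focused on a common state.

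To see this, suppose there is no such state. For each $u$, the selections whose projected points outside $u$ all coincide lie in a proper affine subspace of the affine hull of $\Omega$. Choose a selection outside these finitely many subspaces. Its points span a line, and they still span it when any one state $u$ is omitted. Varying $r(u)$ alone shows that the projection of $\mathcal R_u$ lies on this line.

*Observation 2.* Suppose that all agents in $N_s$ are focused on $s$. Then there are weights $w_i>0$ and an affine function $\phi_s$, not identically zero on $\mathcal R_s$, such that $\xi_i-b_i=w_i\phi_s(\xi)$ for all $\xi\in\mathcal R_s$ and $i\in N_s$.

To see this, fix a regular selection. The numbers $c_i=r_i(s)-b_i$, $i\in N_s$, have the same sign by Lemma 3.4, and $z\cdot r_i=z_sc_i$. Put $\zeta=\xi-r(s)$. If $\zeta_i/c_i\ne\zeta_j/c_j$, choosing $-z_s$ strictly between these numbers gives T1. So $(\xi_i-b_i)/c_i=1+\zeta_i/c_i$ does not depend on $i$, and we may take $w_i=|c_i|$.

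Now consider the finitely many conditions (I), (II), (III$_t$) and "$r_i$ is constant". Each is a system of polynomial equations in $r$, and by Lemma 3.4 they cover $\Omega$. Since $\Omega$ is open in an affine space, one of them holds on all of $\Omega$. Otherwise a product of nonzero polynomials would vanish on an open set. By A2, this condition is (I), (II) or (III$_t$).

*Case (I).* Apply Observation 1 to all agents. If all the $\mathcal R_s$ lie on one line, then $R_i\simeq w_i\phi$ in every game. The weights are nonzero by A2, and have the required signs by Lemma 3.4. So all games are collinear. Otherwise all agents are focused on one state $t$, and we are in Case (III$_t$).

*Case (II).* Every agent in $N_s$ is focused on $s$. By A2, no agent is focused on two states, so each agent is active at exactly one. Observation 2 provides the functions $\phi_s$ for $s\in K$. By Lemma 3.4 and density, $\phi_s(\xi)\phi_t(\xi')\ge0$ for all $s\ne t$, $\xi\in\mathcal R_s$ and $\xi'\in\mathcal R_t$. Hence $\sigma\phi_s\ge0$ for a common sign $\sigma$. A nonnegative affine function on a relatively open convex set is either positive or identically zero. So $\sigma\phi_s>0$, and all games are resident.

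*Case (III$_t$).* By A2 and A3, every agent active outside $t$ has $R_i\simeq w_ie_t$ with $w_i\ne0$. Lemma 3.4 gives the required signs.

If $N_t$ is nonempty, Lemma 3.4 and density show that Observation 1 applies to $J=N_t$. We claim that the projected sets lie on one line in all cases. If the agents in $N_t$ are focused on $t$, this follows from Observation 2. If they are focused on some $u\ne t$, then by A3 the projections consist of just two points. Thus $R_i\simeq w_i'\phi$ for $i\in N_t$. The weights have a common sign by Lemma 3.4, which we may take to be positive. So all games are hub games. ∎

## 4 Convergence of Policy Gradient under Safe Rewards

A collinear or hub game has *opposed teams* if its reference game has both a positive state and a negative state with at least two active agents each. This requires at least four agents and cannot happen in a turn-based game. The proof of Theorem 3.1 gives the same weights for all games of a safe specification, so the term applies to such specifications too.

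In this section the game is collinear, resident or hub, and has no opposed teams. Assumptions A1–A3 are not needed for the rates.

After dividing all rewards by a common number, we may assume that $\phi$ and all weights have absolute value at most one. Let $\kappa>0$ be a lower bound on the absolute values of the weights and, in a resident game, on $\phi$. Let $A_{\max}$ be the size of the largest individual action set, and put
$$M=\max\{2,\ n,\ S,\ A_{\max},\ H,\ 1/\kappa,\ 1/\min\nolimits_s\rho_s\}.$$
This quantity does not depend on the transitions. The letter $C$ denotes $M^c$ for an absolute constant $c$ that may change from line to line. We call $\eta>0$ *small* if $\eta\le M^{-c}$ for a sufficiently large absolute constant $c$.

**Step Sizes.** Fix a small $\eta$. In a resident game, all agents use the step size $\eta$. In the other games we may assume that each negative state has exactly one active agent, after negating $\psi$ and the signs of all decision states if necessary. Agents active at positive states of the reference game then use $\eta^2$, and all other agents use $\eta$.

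For one exact step $\pi\mapsto\pi^+$, put
$$\delta_{i,s}=\pi^+_{i,s}-\pi_{i,s},\qquad g_{i,s}=\langle\delta_{i,s},q_{i,s}\rangle,\qquad g=\sum_{i,s}g_{i,s}.$$
Write $\delta_s=(\delta_{i,s})_{i\in N_s}$. The following standard estimates are proved in Appendix B.

**Lemma 4.1 (One Step and Smoothness).**

1. *We have $\|\delta_{i,s}\|^2\le C\eta_ig_{i,s}$ and $\eta_i\Delta_{i,s}^2\le Cg_{i,s}$. In particular, $\operatorname{gap}(\pi)^2\le Cg/\eta^2$.*
2. *The policy space has diameter at most $C$. If $|f|\le1$, the first and second derivatives of $P_\pi$, $f_\pi$ and $V^f(\pi)$ are bounded by $C$. The same holds for $\Psi$ in a resident game.*

In a resident game, (PGA) is not gradient ascent on $\Psi$. However, it differs only by positive factors that we can bound.

**Lemma 4.2 (Ascent in Resident Games).** *In a resident game, $\Psi(\pi^+)-\Psi(\pi)\ge g/2$.*

*Proof.* For $i\in N_s$ we have $|V^i_\rho|=w_i\phi_\pi(s)\nu_s>0$. By (5) and (2),
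$$\nabla_{\pi_{i,s}}\Psi=\frac{\nabla_{\pi_{i,s}}V^i_\rho}{|V^i_\rho|}=\frac{q_{i,s}}{w_i\phi_\pi(s)}.$$
The last denominator is at most one and $g_{i,s}\ge0$, so $\langle\nabla\Psi,\delta\rangle\ge g$. By Lemma 4.1, the Taylor remainder is at most $C\|\delta\|^2\le C\eta g\le g/2$. ∎

For collinear and hub games, let $g_{\rm ref}$ be the sum of the $g_{i,s}$ over the decision states of the reference game.

**Lemma 4.3 (Ascent in the Reference Game).** *There is a $C$-Lipschitz function $\Lambda$ such that $\Lambda(\pi^+)-\Lambda(\pi)\ge g_{\rm ref}/C$ for every $\pi$.*

*Proof.* All values and Bellman operators in this proof refer to the reference game. Let $v(\pi)=V^\psi(\pi)$. Let $\underline v(\pi)$ be the optimal value vector of the MDP that freezes $\pi$ at the positive states and minimizes $\psi$ at the negative states. Each coordinate of $\underline v$ is a minimum of $C$-Lipschitz functions. Hence
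$$\Lambda(\pi)=\mathbf 1^\top\big(6SH\,\underline v(\pi)-v(\pi)\big)$$
is $C$-Lipschitz.

Abbreviate $v=v(\pi)$ and $\underline v=\underline v(\pi)$. Put $\tilde g_s=\sum_i g_{i,s}/\lambda_i$, where the sum runs over the agents active at $s$. Let $g_+$ and $g_-$ be the sums of $\tilde g_s$ over the positive and negative states.

*The value.* By (4) and Taylor's theorem, $(B_{\pi^+}v-v)_s$ differs from $\sigma_s\tilde g_s$ by at most $C\|\delta_s\|^2\le C\eta\tilde g_s$. Therefore
$$\tfrac12\tilde g_s\le\sigma_s(B_{\pi^+}v-v)_s\le2\tilde g_s.\tag{7}$$
The column sums of every $G_\pi$ lie in $[1,SH]$. So (1) gives
$$\mathbf 1^\top\big(v(\pi^+)-v\big)\le2SH\,g_+-\tfrac12g_-.\tag{8}$$

*The distance between the two values.* Let $\pi^*$ be an optimal policy in the MDP defining $\underline v$. The entries of $B_{\pi^*}v-v$ vanish at positive states. At a negative state $s$ with its single agent $i$, the entry is at least $-\Delta_{i,s}/\lambda_i$. Since $\underline v\le v$, equation (1) and Lemma 4.1 give
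$$\|v-\underline v\|_\infty^2\le Cg_-/\eta.\tag{9}$$

*The guaranteed value.* Let $\pi'$ be an optimal policy in the MDP defining $\underline v(\pi^+)$. By (1),
$$\underline v(\pi^+)-\underline v=G_{\pi'}(B_{\pi'}\underline v-\underline v).$$
At negative states, the entries of $B_{\pi'}\underline v-\underline v$ are nonnegative, by the Bellman optimality equation for $\underline v$. At a positive state $s$, the policy $\pi'$ agrees with $\pi^+$ and $\underline v_s=(B_\pi\underline v)_s$. The entry there equals
$$(B_{\pi^+}v-v)_s+\gamma\big((P_{\pi^+}-P_\pi)(\underline v-v)\big)_s.$$
The first term is at least $\tilde g_s/2$ by (7). The second has absolute value at most $C\|\delta_s\|\,\|v-\underline v\|_\infty$. The agents at $s$ use the step size $\eta^2$, so $\|\delta_s\|^2\le C\eta^2g_+$. Using (9), we obtain
$$\mathbf 1^\top\big(\underline v(\pi^+)-\underline v\big)\ge\tfrac12g_+-C\sqrt{\eta\,g_+g_-}.\tag{10}$$

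Since $\eta$ is small, (8) and (10) yield
$$\Lambda(\pi^+)-\Lambda(\pi)\ge SHg_++\tfrac12g_--C\sqrt\eta\,(g_++g_-)\ge\tfrac14(g_++g_-).$$
Finally, $g_++g_-\ge g_{\rm ref}/H$ because $\lambda_i\le H$. ∎

We state the convergence theorem for inexact gradients. Suppose that at each iteration the agents use estimates whose joint error has expected Euclidean norm at most $\omega\le1$. Exact gradients correspond to $\omega=0$.

**Theorem 4.4 (Formal Theorem 1.2).** *With the step sizes above, for every kernel, every initial policy and every $T\ge1$,*
$$\frac1T\sum_{k<T}\mathbb E\big[\operatorname{gap}(\pi^k)^2\big]\le\frac{C}{\eta^2}\cdot
\begin{cases}1/T+\omega&\text{in collinear and resident games,}\\[2pt]
\sqrt{1/T+\omega}&\text{in hub games.}\end{cases}$$
*In particular, with exact gradients and $\eta=M^{-c}$, an $\epsilon$-Nash policy occurs within $M^{O(1)}/\epsilon^2$ iterations in the first case and within $M^{O(1)}/\epsilon^4$ iterations in the second.*

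*Proof.* Projections are nonexpansive, so $\mathbb E\|\pi^{k+1}-(\pi^k)^+\|\le\omega$. A $C$-Lipschitz function therefore loses at most $C\omega$ per iteration in expectation, relative to the exact step. Its range on the policy space is at most $C$.

Let a bar denote the expected average over $k<T$, and put $\varepsilon_T=1/T+\omega\le2$. Summing Lemma 4.2 gives $\overline g\le C\varepsilon_T$ in resident games. Summing Lemma 4.3 gives $\overline{g_{\rm ref}}\le C\varepsilon_T$ in the other two families. In collinear games $g_{\rm ref}=g$. So the first bound follows from Lemma 4.1.

In a hub game, $g=g_{\rm ref}+g_t$, where $g_t=\sum_{i\in N_t}g_{i,t}$. Consider $V^\phi_\rho$ in the original game. Its gradient with respect to $\pi_{i,t}$ is $\nu_tq_{i,t}/w'_i$. Update state $t$ first and the remaining states afterwards. The second update has length at most $C\sqrt{g_{\rm ref}}$, so Lemma 4.1 gives
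$$V^\phi_\rho(\pi^+)-V^\phi_\rho(\pi)\ge\rho_tg_t-C\eta g_t-C\sqrt{g_{\rm ref}}\ge\tfrac12\rho_tg_t-C\sqrt{g_{\rm ref}}.$$
Summing and applying Jensen's inequality, we get
$$\overline{g_t}\le C\varepsilon_T+C\sqrt{\overline{g_{\rm ref}}}\le C\sqrt{\varepsilon_T}.$$
The second bound follows from Lemma 4.1. ∎

**Corollary 4.5 (Equivalence of the Two Guarantees).** *Leave aside the safe specifications with opposed teams. For every other specification, the following are equivalent.*

1. *Every game has a deterministic Nash policy.*
2. *Every game admits step sizes with which (PGA) reaches an $\epsilon$-Nash policy, for every $\epsilon>0$ and every initial policy.*

*In particular, the equivalence holds for all turn-based specifications and for all specifications with at most three agents.*

*Proof.* Theorems 3.1 and 4.4 show that 1 implies 2. If 1 fails, the specification contains a trap, which violates 2. ∎

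**Remark 1 (Last Iterate).** In collinear and resident games with exact gradients, Theorem 4.4 gives $\sum_k\operatorname{gap}(\pi^k)^2<\infty$. So the gap of the last iterate tends to zero.

## 5 Further Discussion and Conclusions

When the transitions are unrestricted, the existence of deterministic Nash policies confines the rewards to three explicit forms. Except possibly for opposed teams, these forms are also exactly the ones under which independent policy gradient always reaches approximate equilibria. For state rewards, only one special case, that of teams, consists entirely of weighted MPGs (Remark 2).

**Open Questions.**

**Opposed Teams.** These games are safe, but we have neither proved nor refuted convergence in them. Inequality (9) fails when both sides can become stuck at poorly coordinated joint actions.

**Few Decision States.** Our use of A1 is substantive. With two decision states, further reward patterns satisfy (6), and we have not classified them.

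**The Rate in Hub Games.** We do not know whether the exponent $4$ can be reduced to $2$.

## Appendix A. Omitted Materials: Section 3

*Proof of Lemma 3.3.* Fix a stochastic matrix $\bar P$ with positive entries. Put $\bar L=I-\gamma\bar P$ and $\bar\nu=\rho^\top\bar L^{-1}>0$. Give every active agent the actions $\pm1$. Except where stated below, the rewards are given by $r$ and the transitions by $\bar P$, regardless of the actions.

Conditions T1 and T2 are unchanged when $z,z',\zeta$ are multiplied by a common positive number, so we may take these vectors as small as we wish. Since $\bar L\mathbf 1=(1-\gamma)\mathbf 1$, the row vectors $z^\top\bar L$ and $z'^\top\bar L$ have sum zero. Adding small multiples of them to rows of $\bar P$ therefore gives a valid kernel.

In each construction, only one decision of $i$ and one decision of $j$ will matter. Let $x,y\in[-1,1]$ be their expected actions. We will arrange that
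$$\partial_xV^i_\rho=\frac{p\,y(1+\theta y)}{D^2},\qquad\partial_yV^j_\rho=-\frac{p'\,x(1+\theta'x)}{D^2},\tag{11}$$
with constants $p,p'>0$ and $|\theta|,|\theta'|\le\frac14$, and a function $D=D(x,y)\in[\frac12,2]$.

*Construction for T1.* Name the agents so that $\zeta_i+z\cdot r_i>0>\zeta_j+z\cdot r_j$. At state $s$, add $a_ia_j\,z^\top\bar L/\gamma$ to the transition row and $a_ia_j\,\zeta$ to the reward vector. The rewards stay in $\mathcal R_s$ because this set is relatively open.

Now $L_\pi=(I-xy\,e_sz^\top)\bar L$. For any agent $l$, the vector $u=\bar LV^l$ solves $u=r_l+xy(\zeta_l+z\cdot u)e_s$, and $V^l_\rho=\bar\nu\cdot u$. Hence
$$V^l_\rho=\bar\nu\cdot r_l+\bar\nu_s(\zeta_l+z\cdot r_l)\,\frac{xy}{D},\qquad D=1-xyz_s.$$
Differentiating gives (11) with $\theta=\theta'=0$.

*Construction for T2.* Here $i\ne j$, since $z\cdot r_i=0\neq z\cdot r_j$. Add $a_i\,z^\top\bar L/\gamma$ to the transition row at $s$, and $a_j\,z'^\top\bar L/\gamma$ to the row at $t$. Then $L_\pi=(I-xe_sz^\top-ye_tz'^\top)\bar L$. For any state reward $f$,
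$$\bar LV^f=f+x\alpha\,e_s+y\beta\,e_t,\qquad
\begin{cases}\alpha=z\cdot f+xz_s\alpha+yz_t\beta,\\ \beta=z'\cdot f+xz'_s\alpha+yz'_t\beta.\end{cases}\tag{12}$$
This linear system for $(\alpha,\beta)$ has determinant $D=(1-xz_s)(1-yz'_t)-xyz_tz'_s$. Solving it for $f=r_i$, where $z\cdot r_i=0$, gives
$$V^i_\rho=\bar\nu\cdot r_i+(z'\cdot r_i)\,y\,\frac{\bar\nu_sxz_t+\bar\nu_t(1-xz_s)}{D}.$$
Therefore
$$\partial_xV^i_\rho=z_t(z'\cdot r_i)\,y\,\frac{\bar\nu_s(1-yz'_t)+\bar\nu_tyz'_s}{D^2}.$$
Together with the symmetric formula for $j$, this has the form (11) with
$$p=\bar\nu_sz_t(z'\cdot r_i),\qquad p'=-\bar\nu_tz'_s(z\cdot r_j),$$
$$\theta=z'_s\bar\nu_t/\bar\nu_s-z'_t,\qquad\theta'=z_t\bar\nu_s/\bar\nu_t-z_s.$$
By T2, $pp'>0$. Replacing $z$ by $-z$ if necessary makes both constants positive. The bounds on $\theta$, $\theta'$ and $D$ hold once $z$ and $z'$ are small.

*No deterministic Nash policy.* By (11), agent $i$ gains at least $\frac3{16}p(|y|-xy)$ by moving $x$ to $\operatorname{sgn}y$. Agent $j$ gains at least $\frac3{16}p'(|x|+xy)$ by moving $y$ to $-\operatorname{sgn}x$. The two brackets are nonnegative and sum to $|x|+|y|$, so
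$$\operatorname{gap}(\pi)\ge\tfrac3{32}\min\{p,p'\}\,(|x|+|y|).\tag{13}$$
In particular, no deterministic policy is Nash.

*Failure of policy gradient.* In the coordinates $(x,y)$, one step of (PGA) adds the vector
$$d=\big(2\eta_i\,\partial_xV^i_\rho,\ 2\eta_j\,\partial_yV^j_\rho\big)$$
and clips the result to the square $[-1,1]^2$. Define
$$\mathcal E(x,y)=\eta_jp'\Big(\frac{x^2}2+\frac{\theta'x^3}3\Big)+\eta_ip\Big(\frac{y^2}2+\frac{\theta y^3}3\Big).$$
On the square, $\mathcal E$ is convex, and it is positive except at the origin. By (11), $\nabla\mathcal E\cdot d=0$.

If $(x,y)+d$ lies in the square, convexity shows that $\mathcal E$ does not decrease. Otherwise the next iterate lies on the boundary. So $\mathcal E$ never falls below the smaller of its initial value and its minimum on the boundary. If $(x,y)\ne(0,0)$ initially, the iterates stay bounded away from the origin, and (13) shows that the game is a trap. ∎

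**Remark 2 (Weighted MPGs).** Consider state rewards, and distinct agents $i\in N_s$ and $j\in N_t$ with $s\ne t$. Use the T2 construction with generic small $z,z'$, without imposing orthogonality. Then $z_t,z'_s\ne0$, and no nonzero element of $\operatorname{span}(r_i,r_j)\subseteq W$ is annihilated by both $z$ and $z'$.

Suppose this game is a weighted MPG with weights $m_i,m_j>0$, and put $f=m_ir_i-m_jr_j$. Then $V^f$ is a function of $x$ plus a function of $y$. By (12),
$$0=\bar L\,\partial_x\partial_yV^f\big|_{x=y=0}=z_t(z'\cdot f)\,e_s+z'_s(z\cdot f)\,e_t.$$
So $f=0$ in $W$, which means that $r_i$ and $r_j$ are positively proportional. Agents who share a state are covered by Lemma 3.4. Thus a safe specification with state rewards consists entirely of weighted MPGs only if all agents have positively proportional rewards, up to constants.

## Appendix B. Auxiliary Lemma

*Proof of Lemma 4.1.* For the first part, fix $i$ and $s$. Abbreviate $x=\pi_{i,s}$, $q=q_{i,s}$, $\Delta=\Delta_{i,s}$ and $\tau=\eta_i\nu_s$. Then $\eta_i/M\le\tau\le M\eta_i$. The variational inequality for the projection gives $\|\delta_{i,s}\|^2\le\tau g_{i,s}$.

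The vector $\delta_{i,s}$ also maximizes $\langle u,q\rangle-\|u\|^2/(2\tau)$ over all $u$ for which $x+u$ lies in the simplex. Let $x^*$ be a vertex that maximizes $\langle x^*,q\rangle$. Since $\Delta\le2H$ and $\eta$ is small, $u=\frac{\tau\Delta}2(x^*-x)$ is feasible. Using $\|x^*-x\|^2\le2$, we obtain $g_{i,s}\ge\tau\Delta^2/4$. The bound on the gap follows from (3) and $\eta_i\ge\eta^2$.

For the second part, a policy has at most $M^3$ coordinates, all in $[0,1]$. It therefore suffices to bound partial derivatives. The entries of $P_\pi$ and $f_\pi$ are multilinear in the mixed actions at one state. Their first and second partial derivatives are either zero or conditional expectations of numbers in $[-1,1]$. For any partial derivative $\partial$,
$$\partial G_\pi=\gamma G_\pi(\partial P_\pi)G_\pi,\qquad\partial\log\det L_\pi=-\gamma\operatorname{tr}(G_\pi\,\partial P_\pi).$$
Differentiating once more and using $\|G_\pi\|_\infty=H$ bounds the first two derivatives of $V^f$ and $\log\det L_\pi$ by $C$. In a resident game $\phi_\pi(s)\ge\kappa$, so the same bound holds for $\log\phi_\pi(s)$, and hence for $\Psi$. ∎
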